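\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The convergence radius of inexact Gauss-Newton like methods under a majorant condition\\ when the residual norm is not Hilbertian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c calves proved a local convergence theorem for inexact Gauss-Newton like methods, applied to zero-residual overdetermined systems in Hilbert spaces, under a majorant condition. We study how far it extends to real Banach spaces, where the step minimizes the norm of the linearized residual. Convergence holds for every reflexive space of unknowns, with a radius reduced according to the metric projection bound of the residual space. For the exact and inexact Gauss-Newton methods, a residual space of dimension at least three keeps the original radius only if it is a Hilbert space. In any other such space, and for every majorant function defined beyond that radius, some system with one unknown has a cycle inside the original ball. For these methods we find the optimal radius for one unknown and finitely many equations, in any norm. Under a radial Lipschitz condition, the Gauss-Newton radius $2/(3K)$ drops to $1/(2K)$ for overdetermined systems with $\ell_1$ or $\ell_\infty$ residuals, and cycles occur beyond it. For maps from $\ell_p^n$ to $\ell_p^m$ with $2\le n<m$ and $1<p<\infty$, it becomes $2/((2+C_p)K)$, where $C_p$ is Franchetti's constant, and beyond it the first iterate can leave the domain.
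\end{abstract}

\section{Introduction}\label{sec:int}
Let $\X$ and $\Y$ be real Banach spaces, $\Omega\subseteq\X$ an open set and $F:\Omega\to\Y$ a continuously differentiable function. We are interested in a solution $x_*$ of the system
\begin{equation}\label{eq:p}
F(x)=0
\end{equation}
at which $F'(x_*)$ is injective and has a closed image. A {\it Gauss-Newton step} at $x$ is any
\begin{equation}\label{eq:step}
\hat S\in \mathop{\rm argmin}_{S\in\X}\;\|F(x)+F'(x)S\|.
\end{equation}
In Hilbert spaces this is the usual step $-F'(x)^\dagger F(x)$. Since the residual vanishes at $x_*$, other norms on $\Y$ lead to the same solution. The $\ell_\infty$ and $\ell_1$ norms give the steps of Osborne and Watson \cite{OW69,OW71}.

Fix $0\le\vartheta<1$ and $0\le\omega_2<\omega_1$ with $\omega_1\vartheta+\omega_2<1$. By the {\it inexact Gauss-Newton like methods} we mean the iterations
\begin{equation}\label{eq:meth}
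x_{k+1}=x_k+M_k(\hat S_k+v_k),\qquad \|v_k\|\le\vartheta\|\hat S_k\|,\quad \|M_k\|\le\omega_1,\quad \|M_k-I\|\le\omega_2,
\end{equation}
where $\hat S_k$ is a Gauss-Newton step at $x_k$ and $M_k$ is a linear operator on $\X$. In Hilbert spaces these are exactly the methods of Gon\c calves \cite{G}, written without adjoints (see Remark~\ref{rem:same}). The choice $\omega_1=1$, $\omega_2=0$ gives the inexact Gauss-Newton method, and the Gauss-Newton method if also $\vartheta=0$.

For Newton's method, the optimal convergence radius was found under a Lipschitz condition by Traub and Wo\'zniakowski \cite{TW}, under a generalized Lipschitz condition by Wang \cite{W}, and under a majorant condition without convexity of the derivative by Ferreira \cite{F}. This radius is the same in all Banach spaces. For overdetermined systems in Hilbert spaces, majorant conditions were used in \cite{FGO1,FGO2,G0,G}. By \cite{G0}, the Gauss-Newton method has the same optimal radius as Newton's method in the zero-residual case, and Theorem~2 of \cite{G} gives a radius for the whole family \eqref{eq:meth}. Later enlargements, such as \cite{ACG,AG}, use additional Lipschitz data and are set in Euclidean spaces.

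For other norms, second order convergence of the Gauss-Newton method is classical under strong uniqueness \cite{C,JO}. Semi-local majorant theorems for convex composite problems are given in \cite{FGO3,LN}, under a quasi-regularity condition that requires the linearized problems to be consistent. We know of no optimal radius for overdetermined systems outside Hilbert spaces.

Since Newton's radius does not depend on the norms, and the Gauss-Newton radius coincides with it, one may expect that the Hilbert space hypothesis of \cite{G} can be removed. We show that it can be relaxed for $\X$ but not for $\Y$. The lower bounds below assume $\omega_1=1+\omega_2$, which means that the bound on $\|M_k\|$ adds nothing to the bound on $\|M_k-I\|$. This covers the exact and inexact Gauss-Newton methods.
\begin{itemize}
\item For reflexive $\X$, convergence holds once the nonlinear term in the radius of \cite{G} is multiplied by the metric projection bound $\mu(\Y)\in[1,2]$ (Theorem~\ref{th:conv}). This part is a short adaptation of known arguments.
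\item If $\dim\Y\ge3$ and $\Y$ is not a Hilbert space, the radius of \cite{G} fails through a cycle, already for one unknown. This happens for every majorant function defined beyond that radius (Theorem~\ref{th:hilb}).
\item For one unknown and finite-dimensional $\Y$, we give the optimal radius for every norm and every majorant function (Theorem~\ref{th:one}).
\item For the Gauss-Newton method with finitely many unknowns, $\dim\X<\dim\Y$, and a majorant function with continuous positive second derivative, we find the threshold beyond which a step can increase the error (Theorem~\ref{th:pair}).
\end{itemize}

The rest of this section fixes the notation and recalls two facts on best approximation. The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:pre} derives an inequality satisfied by every Gauss-Newton step, Section~\ref{sec:ext} constructs systems which show that it is sharp, and Section~\ref{sec:proof} completes the proofs. Explicit radii are computed in Section~\ref{sec:sp}, and Section~\ref{sec:fr} lists what remains open.

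\subsection{Notation and auxiliary results}
Throughout, $\X\neq\{0\}$ and $\dim\Y\ge2$. The open ball with center $x$ and radius $\delta$ is $B(x,\delta)$. A linear functional $\varphi$ {\it norms} a vector $z$ if $\|\varphi\|=1$ and $\varphi(z)=\|z\|$. Put
$$
\Q:=\{I-\varphi(\cdot)z:\ z\in\Y,\ \|z\|=1,\ \varphi \mbox{ norms } z\},\qquad \mu(\Y):=\sup_{Q\in\Q}\|Q\|.
$$
Each $Q\in\Q$ is a projection onto the hyperplane $\ker\varphi$, so $1\le\mu(\Y)\le2$. The vector $QE$ is a best approximation to $E$ from $\ker\varphi$. The next lemma, a form of the standard dual characterization, says that all best approximations from subspaces arise in this way. Hence $\mu(\Y)$ is the {\it metric projection bound} studied in \cite{S}.

\begin{lemma}\label{lem:best}
Let $J:\X\to\Y$ be linear and $E\in\Y$. If $y$ minimizes $\|E-Jy\|$, then $Jy=QE$ for some $Q\in\Q$.
\end{lemma}
\begin{proof}
Let $w=E-Jy$ and suppose $w\ne0$. The distance from $w$ to the image of $J$ is $\|w\|$. By the Hahn-Banach theorem, some $\varphi$ norms $w$ and satisfies $\varphi\circ J=0$. With $z=w/\|w\|$ we get $QE=E-w=Jy$.

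If $w=0$, take a two-dimensional subspace containing $E$ and a functional of norm one on it that vanishes at $E$. It norms some unit vector $z$. Any extension $\varphi$ of norm one gives $QE=E=Jy$.
\end{proof}

A vector $z$ is {\it Birkhoff orthogonal} to $w$ if $\|z+sw\|\ge\|z\|$ for all $s\in\R$. By a theorem of James and Day \cite{D,J}, a real normed space of dimension at least three in which this relation is symmetric is an inner product space. The following consequence is well known; compare the result on the radial projection in \cite{dFK}.

\begin{lemma}\label{lem:james}
If $\Y$ is a Hilbert space, then $\mu(\Y)=1$. The converse holds if $\dim\Y\ge3$.
\end{lemma}
\begin{proof}
In a Hilbert space every $Q\in\Q$ is an orthogonal projection. Conversely, let $\mu(\Y)=1$ and let the unit vector $z$ be Birkhoff orthogonal to $w$. Some $\varphi$ norms $z$ and vanishes at $w$. Then $\|w\|=\|Q(w+sz)\|\le\|w+sz\|$ for all $s$, so the relation is symmetric.
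\end{proof}

\section{Local analysis with residuals in a Banach space}\label{sec:main}
As in \cite{F,G}, a {\it majorant function} is a continuously differentiable $f:[0,R)\to\R$ such that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing.
\end{itemize}
Given $F$ and $x_*$ as in the introduction, let
$$
\beta:=\sup\{\|h\|:\|F'(x_*)h\|\le1\},\qquad \kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.
$$
In Hilbert spaces $\beta=\|F'(x_*)^\dagger\|$. We say that $F$ is {\it majorized by $f$ at $x_*$} if
\begin{equation}\label{eq:maj}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for all $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$. Let $\nu:=\sup\{t\in[0,R):f'(t)<0\}$ and $n_f(t):=t-f(t)/f'(t)$ for $t\in[0,\nu)$. Put
$$
q:=\omega_1\vartheta+\omega_2,\qquad \lambda:=(1+\vartheta)\omega_1,\qquad c:=(1-q)/\lambda,
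$$
and, for $\mu\ge1$,
$$
\rho(\mu):=\sup\{\delta\in(0,\nu):\ \mu|n_f(t)|<ct\ \mbox{ for all } t\in(0,\delta)\}.
$$
The radius in Theorem~2 of \cite{G} is $\min\{\kappa,\rho(1)\}$. We say that the methods {\it converge on} a ball if, for every $x_0$ in it and all choices allowed in \eqref{eq:meth}, the sequence $\{x_k\}$ is well defined and tends to $x_*$.

\begin{theorem}\label{th:conv}
Let $\X$ be reflexive, let $F$ be majorized by $f$ at $x_*$, and let $\mu=\mu(\Y)$. Then the methods \eqref{eq:meth} converge on $B(x_*,\min\{\kappa,\rho(\mu)\})$. The iterates stay in this ball and satisfy
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le\lambda\mu\,|n_f(\|x_k-x_*\|)|+q\|x_k-x_*\|,\qquad k=0,1,\ldots.
\end{equation}
\end{theorem}

For examples with more than one unknown we will use one of the following conditions:
\begin{itemize}
\item[{\bf e1)}] $t\mapsto f'(t)-f'(\tau t)$ is nondecreasing for each $\tau\in[0,1]$;
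\item[{\bf e2)}] $f''$ exists and is continuous and positive on $(0,R)$.
\end{itemize}
Both hold for the Lipschitz and H\"older-like majorant functions, and {\bf e1} holds whenever $f'$ is convex. We say that {\it there is a cycle at distance $t$} if there are a function $F:B(0,R)\to\Y$, majorized by $f$ at $0$, and a point $x$ with $\|x\|=t$, such that $x_k=(-1)^kx$ satisfies \eqref{eq:meth}. Note that $\kappa=R$ for such an $F$. The cycle has {\it unique steps} if \eqref{eq:step} has only one solution at $x$ and at $-x$.

\begin{theorem}\label{th:hilb}
Let $\omega_1=1+\omega_2$ and let $f$ be a majorant function with $\rho(1)<R$. Let $\X$ have finite dimension $n<\dim\Y$, and assume {\bf e1} if $n\ge2$. The following are equivalent:
\begin{itemize}
\item[i)] the methods \eqref{eq:meth} converge on $B(x_*,\min\{\kappa,\rho(1)\})$ for every $F$ majorized by $f$ at $x_*$;
\item[ii)] there is no cycle with unique steps at a distance $t\in(0,\rho(1))$;
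\item[iii)] $\mu(\Y)=1$.
\end{itemize}
If $\dim\Y\ge3$, they hold if and only if $\Y$ is a Hilbert space.
\end{theorem}

The exact loss is described by two functions of $t\in(0,R)$. In the following suprema, $Q$ ranges over $\Q$, $\psi$ over the functionals of norm one on $\Y$, and $U$ over the linear operators from $\X$ to $\Y$ with $\|U\|\le1$. For $x,y\in\X$ with $\|x\|=t$, define the Stieltjes integral
\begin{equation}\label{eq:N}
N(x,y):=\sup_{Q,\psi}\int_0^t\sup_{U}\,\psi\Big(\frac ut\,QUx-Uy\Big)\,df'(u),
\end{equation}
and put
$$
\Phi(t):=\sup_{Q,\psi}\int_0^t\Big\|\psi\circ\Big(I+\frac{u}{ct}\,Q\Big)\Big\|\,df'(u),\qquad
\Psi(t):=\sup_{\|x\|=\|y\|=t}\frac{N(x,y)}{t}.
$$
Let $\rho_\Phi:=\sup\{\delta\in(0,\nu):\Phi<1\mbox{ on }(0,\delta)\}$, and define $\rho_\Psi$ in the same way.

\begin{theorem}\label{th:one}
Let $\omega_1=1+\omega_2$ and let $f$ be a majorant function.
\begin{itemize}
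\item[i)] If $\dim\X=1$ and $F$ is majorized by $f$ at $x_*$, the methods \eqref{eq:meth} converge on $B(x_*,\min\{\kappa,\rho_\Phi\})$.
\item[ii)] If $\dim\X=1$, $\dim\Y<\infty$ and $\rho_\Phi<R$, there is a cycle at distance $\rho_\Phi$.
\item[iii)] Let $\X$ have finite dimension $n<\dim\Y$, and assume {\bf e1} if $n\ge2$. If $t\in(0,\nu)$ and $\Phi(t)>1$, there is a cycle with unique steps at distance $t$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:pair}
Let $\X$ have finite dimension $n<\dim\Y$ and let $f$ be a majorant function. Consider the Gauss-Newton method, that is, $\vartheta=\omega_2=0$ and $\omega_1=1$.
\begin{itemize}
\item[i)] If $F$ is majorized by $f$ at $x_*$, the method converges on $B(x_*,\min\{\kappa,\rho_\Psi\})$.
\item[ii)] Assume {\bf e2}. If $t\in(0,\nu)$ and $\Psi(t)>1$, there are $F:B(0,R)\to\Y$, majorized by $f$ at $0$, and $x_0$ with $\|x_0\|=t$, such that $x_1$ is unique and $\|x_1\|>t$.
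\end{itemize}
\end{theorem}

\begin{remark}\label{rem:best}
In item ii of Theorem~\ref{th:pair}, restrict $F$ to $\Omega=B(0,\kappa)$ with $t<\kappa<\min\{\|x_1\|,R\}$. Then $x_0\in\Omega$ and $x_1\notin\Omega$. So no number larger than $t$ can replace $\rho_\Psi$ in item~i. This kind of optimality is weaker than a cycle, because the domain is chosen together with the example.
\end{remark}

\begin{remark}\label{rem:same}
In Hilbert spaces, put $A_k=F'(x_k)^*F'(x_k)$. The step of \cite{G} solves $B(x_k)S_k=A_k\hat S_k+r_k$, where $\|P_kr_k\|\le\theta_k\|P_kA_k\hat S_k\|$ and $\theta_k\,{\rm cond}(P_kA_k)\le\vartheta$. It has the form \eqref{eq:meth} with $M_k=B(x_k)^{-1}A_k$ and $v_k=A_k^{-1}r_k$. Conversely, \eqref{eq:meth} is obtained from $B(x_k)=A_kM_k^{-1}$, $r_k=A_kv_k$, $P_k=A_k^{-1}$ and $\theta_k=\vartheta$.
\end{remark}

\begin{remark}
If $F'(x_*)$ is onto, the linearized systems are consistent, and the proof of Theorem~\ref{th:conv} works with $I$ in place of $Q$. The radius $\min\{\kappa,\rho(1)\}$ is then valid in all norms. The loss is therefore caused by overdetermination, and by Theorem~\ref{th:hilb} one extra equation is enough.
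\end{remark}

In the proofs we translate the variable so that $x_*=0$.

\subsection{Preliminary results}\label{sec:pre}
\subsubsection{The scalar functions}
For $t\in(0,R)$ write
$$
a_f(t):=f'(t)+1=\int_0^t df'(u),\qquad e_f(t):=tf'(t)-f(t)=\int_0^t u\,df'(u).
$$
For $t\in(0,\nu)$ we have $0<a_f(t)<1$ and $|n_f(t)|=e_f(t)/(1-a_f(t))$. Hence
\begin{equation}\label{eq:sign}
\mu|n_f(t)|-ct\quad\mbox{ has the same sign as }\quad a_f(t)+\mu\,\frac{e_f(t)}{ct}-1 .
\end{equation}

\begin{proposition}\label{pr:scal}
The functions $\Phi$, $\Psi$ and $|n_f(t)|/t$ are continuous on $(0,\nu)$ and tend to $0$ as $t\to0$. For all $Q\in\Q$,
\begin{equation}\label{eq:Phi}
a_f(t)+\frac{e_f(t)}{ct}\le\Big\|a_f(t)I+\frac{e_f(t)}{ct}\,Q\Big\|\le\Phi(t)\le a_f(t)+\mu(\Y)\frac{e_f(t)}{ct}.
\end{equation}
If $\rho(1)<R$, then $\rho(1)<\nu$ and $|n_f(\rho(1))|=c\rho(1)$. If $\rho_\Phi<R$, then $\rho_\Phi<\nu$ and $\Phi(\rho_\Phi)=1$.
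\end{proposition}
\begin{proof}
The claim on $n_f$ follows from $e_f(t)\le ta_f(t)$. Each of $\Phi$ and $\Psi$ is a supremum of functions $t\mapsto\int_0^tg(u/t)\,df'(u)$. Here $g$ ranges over a family, independent of $t$, of $L$-Lipschitz functions from $[0,1]$ to $[0,L]$, with $L=3+2/c$. Such an integral is at most $La_f(t)$, and its values at $t<t'$ differ by at most $L(a_f(t')-a_f(t))+L(1-t/t')a_f(t)$. This proves the first statement.

The first inequality in \eqref{eq:Phi} holds because $1$ is an eigenvalue of $Q$. The other two follow from the triangle inequality. By \eqref{eq:sign} and \eqref{eq:Phi}, $\rho_\Phi\le\rho(1)$. If $\nu<R$, then $|n_f(t)|\to\infty$ as $t\to\nu$, so $\rho_\Phi\le\rho(1)<\nu$. Thus each of these two radii is smaller than $\nu$ whenever it is smaller than $R$. The equalities then follow by continuity.
\end{proof}

\subsubsection{Relationship of the majorant function with the Gauss-Newton step}
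Let $\|x\|=t\in(0,R)$. Directly from \eqref{eq:N},
\begin{equation}\label{eq:N1}
N(x,y)\le\mu(\Y)e_f(t)+a_f(t)\|y\|,\qquad |N(x,y)-N(x,w)|\le a_f(t)\|y-w\|.
\end{equation}
The vectors $Ux$ fill the closed ball of radius $t$ in $\Y$. Also, for $s\in[0,1]$, the operator $I-sQ=(1-s)I+s\varphi(\cdot)z$ has norm at most one. Therefore
\begin{equation}\label{eq:N2}
N(x,-cx)=ct\,\Phi(t),\qquad N(x,x)\le t\,a_f(t).
\end{equation}

\begin{lemma}\label{lem:nec}
Let $F$ be majorized by $f$ at $0$ and $0<t=\|x\|<\min\{\nu,\kappa\}$. If $\X$ is reflexive, a Gauss-Newton step at $x$ exists. For any such step $\hat S$, the point $y=x+\hat S$ satisfies
$$
\|y\|\le N(x,y)\qquad\mbox{and}\qquad \|y\|\le\mu(\Y)|n_f(t)|.
$$
\end{lemma}
\begin{proof}
By \eqref{eq:maj} with $\tau=0$, we have $\beta\|F'(x)h\|\ge(1-a_f(t))\|h\|$. So the continuous convex function in \eqref{eq:step} is coercive, and it has a minimizer when $\X$ is reflexive.

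Let $D(u):=\beta[F'(ux/t)-F'(0)]$ for $u\in[0,t]$. Applying \eqref{eq:maj} at $ux/t$ with $\tau=v/u$ gives
\begin{equation}\label{eq:D}
\|D(u)-D(v)\|\le f'(u)-f'(v),\qquad v\le u .
\end{equation}
Let $E:=F'(x)x-F(x)$. Integration by parts yields
$$
\beta E=D(t)x-\frac1t\int_0^tD(u)x\,du=\int_0^t\frac ut\,dD(u)\,x .
$$
Since $F(x)+F'(x)(y-x)=F'(x)y-E$, Lemma~\ref{lem:best} gives $Q\in\Q$ with $F'(x)y=QE$. Hence
$$
\beta F'(0)y=\beta QE-D(t)y=\int_0^t\Big[\frac ut\,Q\,dD(u)\,x-dD(u)\,y\Big].
$$
Let $\psi$ norm this vector. By \eqref{eq:D}, every increment of $D$ is the corresponding increment of $f'$ times an operator of norm at most one. Applying $\psi$ to the Riemann-Stieltjes sums and passing to the limit, we obtain $\beta\|F'(0)y\|\le N(x,y)$. The first inequality now follows from the definition of $\beta$, and the second from \eqref{eq:N1}.
\end{proof}

\begin{lemma}\label{lem:margin}
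In Lemma~\ref{lem:nec}, suppose that $y=sw$ with $s\ge0$ and $w\ne0$, and that $N(x,w)\le\theta\|w\|$ with $\theta<1$. Then $s\le(1+\theta)/2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:nec} and \eqref{eq:N1} give $s\le\theta+|s-1|$. This is impossible for $s\ge1$. For $s<1$ it is the claim.
\end{proof}

\subsection{Extremal systems}\label{sec:ext}
In this section $\X$ has finite dimension $n<\dim\Y$. We first build the nonlinear part of $F$ and only then choose $F'(0)$. Call a continuously differentiable $G:B(0,R)\to\Y$ {\it admissible} if its values lie in a finite-dimensional subspace, $G(0)=0$, $G'(0)=0$, and
$$
\|G'(h)-G'(\tau h)\|\le f'(\|h\|)-f'(\tau\|h\|),\qquad h\in B(0,R),\quad\tau\in[0,1].
$$

\begin{lemma}\label{lem:compl}
Let $G$ be admissible, $0<\|x\|<\nu$, $y\ne0$ and $Q\in\Q$. Put
$$
E:=G'(x)x-G(x),\qquad d:=QE-G'(x)y .
$$
If $\|d\|>\|y\|$, there is a linear $A:\X\to\Y$ such that $F=A+G$ is majorized by $f$ at $0$ and $y-x$ is its only Gauss-Newton step at $x$. If $n=1$ and $\|d\|\ge\|y\|$, the same holds except possibly for uniqueness.
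\end{lemma}
\begin{proof}
Write $Q=I-\varphi(\cdot)z$. We may replace $\Y$ by a subspace of finite dimension greater than $n$ that contains $z$ and the values of $G$. Assume first that $\|d\|>\|y\|$.

We begin by reducing to the case in which $z$ is the only point of the closed unit ball where $\varphi=1$. Let $\psi$ norm $d$ and put $\chi:=-\varphi(E)\psi$, so that $\psi(d)=\psi(E-G'(x)y)+\chi(z)$. The dual norm is differentiable almost everywhere. So there are functionals $\varphi_j=\varphi+\chi/j+o(1/j)$, each of which attains its maximum over the closed unit ball at a single point $z_j$. From $\varphi_j(z_j)\ge\varphi_j(z)$ and $\varphi(z_j)\le1=\varphi(z)$ we get $\chi(z_j)\ge\chi(z)-o(1)$. Since $\varphi_j/\|\varphi_j\|\to\varphi$, the vector $d_j$ associated with the pair $(z_j,\varphi_j/\|\varphi_j\|)$ satisfies $\psi(d_j)\ge\psi(d)-o(1)$. Thus $\|d_j\|>\|y\|$ for large $j$, and we replace $(z,\varphi)$ by such a pair.

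Now let $\psi$ norm the new vector $d$. Take a functional $l$ on $\X$ with $l(y)=1$ and write $\bar h:=h-l(h)y$. As $\dim\Y\ge n+1$, there is an injective linear map $T:\ker l\to\ker\varphi\cap\ker\psi$. For $\Lambda>0$ define
\begin{equation}\label{eq:A}
Ah:=l(h)d-\varphi(G'(x)\bar h)\,z+\Lambda T\bar h .
\end{equation}
For $\|h\|=1$ we have
$$
\|Ah\|\ge|\psi(Ah)|\ge(1-\|\bar h\|)\frac{\|d\|}{\|y\|}-\|G'(x)\|\,\|\bar h\| .
$$
The right-hand side is at least $1$ when $\|\bar h\|\le\delta$, for some $\delta>0$ independent of $\Lambda$. When $\|\bar h\|>\delta$, the last term of \eqref{eq:A} gives $\|Ah\|\ge1$, provided $\Lambda$ is large. Thus $F=A+G$ has $\beta\le1$, and it is majorized by $f$ at $0$.

Let $J:=F'(x)=A+G'(x)$. By \eqref{eq:A}, $Jy=QE\in\ker\varphi$ and $J(\ker l)\subset\ker\varphi$. So $\varphi\circ J=0$, and for every $w\in\X$,
$$
\|F(x)+J(w-x)\|=\|E-Jw\|\ge|\varphi(E)|=\|E-Jy\| .
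$$
Hence $y-x$ is a Gauss-Newton step. If equality holds for $w$, then $E-Jw=\varphi(E)z$ by the choice of $(z,\varphi)$, that is, $Jw=Jy$. As $\|x\|<\nu$, the operator $J$ is injective, so $w=y$.

If $n=1$ and $\|d\|\ge\|y\|$, keep the original pair $(z,\varphi)$ and define $A$ by $Ay=d$. Then $\beta\le1$ and $Jy=QE$, and the last display still holds.
\end{proof}

The next construction is a vector-valued form of the odd scalar examples in \cite{F,G0,W}.

\begin{lemma}\label{lem:odd}
Assume {\bf e1} if $n\ge2$. Let $\|x\|=t\in(0,\nu)$, $y=-cx$ and $\theta<\Phi(t)$. There are an odd admissible $G$ and $Q\in\Q$ for which the vector $d$ of Lemma~\ref{lem:compl} satisfies $\|d\|\ge\theta\|y\|$. If $\dim\Y<\infty$, this also holds for $\theta=\Phi(t)$.
\end{lemma}
\begin{proof}
Choose $Q$ and $\psi$ for which the integral defining $\Phi(t)$ exceeds $\theta$. By choosing an almost maximizing vector on each interval of a fine partition, we obtain a step function $w:[0,t]\to\Y$ with $\|w(u)\|\le1$ and
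$$
\int_0^t\psi\Big(w(u)+\frac u{ct}Qw(u)\Big)df'(u)>\theta .
$$
Put $D(u):=\int_0^{\min\{u,t\}}w\,df'$ for $u\in[0,R)$. Then $D(0)=0$, $D$ satisfies \eqref{eq:D}, and integration by parts gives
\begin{equation}\label{eq:odd}
\Big\|Q\Big(tD(t)-\int_0^tD(u)\,du\Big)+ctD(t)\Big\|\ge\theta ct .
\end{equation}
If $\dim\Y<\infty$, then $\Q$ is compact, and the functions $D$ are equicontinuous by \eqref{eq:D}. Letting $\theta\to\Phi(t)$ and using the Arzel\`a-Ascoli theorem, we get $Q$ and $D$ with the same properties for $\theta=\Phi(t)$.

Let $l$ norm $x$ and define $G(h):=\int_0^{l(h)}D(|u|)\,du$. This function is odd, and $G'(h)=l(\cdot)D(|l(h)|)$. Hence
$$
\|G'(h)-G'(\tau h)\|\le f'(|l(h)|)-f'(\tau|l(h)|)\le f'(\|h\|)-f'(\tau\|h\|).
$$
The last step uses $|l(h)|=\|h\|$ if $n=1$, and {\bf e1} otherwise. So $G$ is admissible, and the left-hand side of \eqref{eq:odd} is $\|d\|$.
\end{proof}

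When $y$ is not parallel to $x$, the whole derivative of $G$ has to be prescribed along a segment, without violating the majorant condition on nearby rays.

\begin{lemma}\label{lem:ray}
Assume {\bf e2}. Let $\|x\|=t\in(0,\nu)$ and $N(x,y)>\|y\|>0$. There is $F:B(0,R)\to\Y$, majorized by $f$ at $0$, whose only Gauss-Newton step at $x$ is $y-x$.
\end{lemma}
\begin{proof}
Put $\xi:=x/t$. As in the previous proof, there are $Q$, $\psi$ and an operator-valued step function $U$ with $\|U(u)\|\le1$ such that
$$
\int_0^t\psi\big(uQU(u)\xi-U(u)y\big)f''(u)\,du>\|y\|.
$$
The images of the operators $U(u)$ lie in one finite-dimensional subspace. Take a small $\varepsilon>0$. In each open interval on which $U$ is constant, approximate $f''$ in $L_1$ by a smooth compactly supported function between $0$ and $(1-\varepsilon)f''$. This gives a smooth operator-valued function $W$ on $\R$, supported in a compact interval $\Delta\subset(0,t)$, such that $\|W(u)\|\le(1-\varepsilon)f''(u)$ on $\Delta$ and
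\begin{equation}\label{eq:W}
\int_0^t\psi\big(uQW(u)\xi-W(u)y\big)\,du>\|y\|.
\end{equation}
Let $V(u):=uW(u)$. We claim that there is a continuously differentiable $H:\X\to\Y$, with values in the same subspace and vanishing near $0$, such that
\begin{equation}\label{eq:H}
H'(u\xi)=V(u)\quad(u>0),\qquad \|H'(h)\|\le\|h\|f''(\|h\|)\quad(0<\|h\|<R).
\end{equation}

By {\bf e2} and compactness, there is $\delta>0$ such that the closed $\delta$-neighborhood of $\Delta$ lies in $(0,t)$ and
\begin{equation}\label{eq:slack}
(1+\delta)\|V(u)\|+\delta\le vf''(v)\qquad\mbox{whenever } u\in\Delta,\ |u-v|\le\delta .
\end{equation}
The norm of $\X$ can be approximated by norms of the form $(\sum_il_i(h)^{2k})^{1/(2k)}$, with finitely many functionals $l_i$. So there is a norm $|\cdot|$, smooth away from $0$, such that $|\xi|=1$, $|h|\le(1+\delta)\|h\|$ for all $h$, and $\big||h|-\|h\|\big|\le\delta$ whenever $|h|\le t$. Its derivative $l_h$ at $h\neq0$ satisfies $\|l_h\|\le1+\delta$. Put $l:=l_\xi$, so that $l(\xi)=1$, and $\Pi h:=h-l(h)\xi$. The function
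$$
H_0(h):=\int_0^{|h|}V(u)\xi\,du
$$
has derivative $H_0'(h)=l_h(\cdot)V(|h|)\xi$. By \eqref{eq:slack}, it satisfies the inequality in \eqref{eq:H}.

To correct its derivative on the ray, take smooth functions $\zeta_j:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[1/j,\infty)$, with $|s\zeta_j'(s)|\le1/j$. They exist because $1/s$ is not integrable at $0$. Define
$$
H_j(h):=H_0(h)+\zeta_j(|\Pi h|)\,V(l(h))\Pi h .
$$
For $u>0$ we have $H_j'(u\xi)=l(\cdot)V(u)\xi+V(u)\Pi=V(u)$. The added term is supported in the compact set $\{h:l(h)\in\Delta,\ |\Pi h|\le1/j\}$, which shrinks to the segment $\Delta\xi$. On this set write $u=l(h)$ and $\zeta=\zeta_j(|\Pi h|)$. The terms obtained by differentiating $\zeta_j$ and $V$ are $O(1/j)$, and $H_0'$ is continuous. So, uniformly on this set as $j\to\infty$,
$$
H_j'(h)=V(u)\big[(1-\zeta)\,l(\cdot)\xi+\zeta I\big]+o(1),\qquad \|h\|=u+o(1).
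$$
The operator in brackets has norm at most $1+\delta$. By \eqref{eq:slack}, $H=H_j$ satisfies \eqref{eq:H} for large $j$. This proves the claim.

Now let $G(h):=\int_0^1H(sh)s^{-2}\,ds$. Since $H$ vanishes near $0$, so does $G$, and $G$ is continuously differentiable with $G'(h)=\int_0^1H'(sh)s^{-1}\,ds$. By \eqref{eq:H},
$$
\|G'(h)-G'(\tau h)\|=\Big\|\int_\tau^1H'(sh)\frac{ds}s\Big\|\le\int_\tau^1\|h\|f''(s\|h\|)\,ds=f'(\|h\|)-f'(\tau\|h\|),
$$
so $G$ is admissible. Moreover $G'(u\xi)=\int_0^uW(v)\,dv$, whence $G'(x)x-G(x)=\int_0^tuW(u)\xi\,du$. Thus \eqref{eq:W} says that $\psi(d)>\|y\|$, and Lemma~\ref{lem:compl} applies.
\end{proof}

\subsection{Inexact Gauss-Newton like sequences}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{th:conv}]
Let $t_0=\|x_0\|<\min\{\kappa,\rho(\mu)\}$. If some iterate is $0$, so are all later ones. Suppose that $0<t=\|x_k\|\le t_0$. By Lemma~\ref{lem:nec}, a step $\hat S_k$ exists, and $y=x_k+\hat S_k$ satisfies $\|y\|\le\mu|n_f(t)|$. As in \cite{G}, write
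$$
x_{k+1}=(I-M_k)x_k+M_ky+M_kv_k,\qquad\|v_k\|\le\vartheta(\|y\|+t).
$$
This gives $\|x_{k+1}\|\le\lambda\|y\|+qt$, and hence \eqref{eq:rate}. By Proposition~\ref{pr:scal} and the definition of $\rho(\mu)$, the supremum of $\lambda\mu|n_f(t)|/t+q$ over $(0,t_0]$ is less than one. The theorem follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
The hypothesis $\omega_1=1+\omega_2$ means that $\lambda=1+q$, so $\lambda(1+c)=2$.

To prove item i, let $0<t_0=\|x_0\|<\min\{\kappa,\rho_\Phi\}$. By Proposition~\ref{pr:scal}, there is $\theta<1$ that bounds both $\Phi$ and $a_f$ on $(0,t_0]$. Suppose that $0<\|x_k\|\le t_0$, and write $x_k+\hat S_k=\eta x_k$. In view of \eqref{eq:N2}, Lemma~\ref{lem:margin} applies with $w=-cx_k$ if $\eta<0$, and with $w=x_k$ if $\eta\ge0$. It gives
$$
-c(1+\theta)/2\le\eta\le(1+\theta)/2 .
$$
Since $\dim\X=1$, we have $x_{k+1}=[1-s(1-\eta)]x_k$ for some $s\in[(1-\omega_2)(1-\vartheta),\lambda]$. The factor in brackets lies between
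$$
-1+\lambda c(1-\theta)/2\qquad\mbox{and}\qquad 1-(1-\omega_2)(1-\vartheta)(1-\theta)/2 .
$$
So its modulus is bounded by a constant less than one, and $x_k\to0$.

For item iii, fix $x$ with $\|x\|=t$, apply Lemma~\ref{lem:odd} with $1<\theta<\Phi(t)$, and then apply Lemma~\ref{lem:compl}. We obtain an odd function $F$ whose only Gauss-Newton steps at $\pm x$ are $\mp(1+c)x$. The choices $M_k=\omega_1I$ and $v_k=\vartheta\hat S_k$ are allowed in \eqref{eq:meth}. Starting from $x_0=x$, they give $x_{k+1}=x_k-\lambda(1+c)x_k=-x_k$.

For item ii, Proposition~\ref{pr:scal} gives $\rho_\Phi<\nu$ and $\Phi(\rho_\Phi)=1$. We repeat the argument with $t=\rho_\Phi$ and $\theta=1$, using the last statements of Lemmas~\ref{lem:odd} and \ref{lem:compl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hilb}]
Item iii implies item i by Theorem~\ref{th:conv}, and item i clearly implies item ii. Suppose that item iii fails, and take $Q\in\Q$ with $\|Q\|>1$. Let $t=\rho(1)$ and $a=a_f(t)$. By Proposition~\ref{pr:scal} and \eqref{eq:sign}, we have $0<a<1$ and $e_f(t)/(ct)=1-a$. So \eqref{eq:Phi} gives $\Phi(t)\ge\|T\|$, where
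$$
T:=aI+(1-a)Q=Q+a(I-Q).
$$
As $Q$ is a projection, $T^k=Q+a^k(I-Q)\to Q$. Since $\|Q\|>1$, this forces $\|T\|>1$. By continuity, $\Phi(t')>1$ for some $t'<\rho(1)$, and item iii of Theorem~\ref{th:one} gives a cycle with unique steps at distance $t'$. Thus item ii fails. The last statement is Lemma~\ref{lem:james}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pair}]
For item i, let $0<t_0=\|x_0\|<\min\{\kappa,\rho_\Psi\}$, and let $\theta<1$ bound $\Psi$ on $(0,t_0]$. Suppose that $0<\|x_k\|\le t_0$. Write $x_{k+1}=sw$ with $s\ge0$ and $\|w\|=\|x_k\|$. Lemma~\ref{lem:margin} gives $\|x_{k+1}\|\le(1+\theta)\|x_k\|/2$, and convergence follows.

For item ii, there are $x,w$ of norm $t$ with $N(x,w)>t$. By \eqref{eq:N1}, the point $y=(1+\varepsilon)w$ satisfies $N(x,y)>\|y\|>t$ for small $\varepsilon>0$. Apply Lemma~\ref{lem:ray} and take $x_0=x$.
\end{proof}

\section{Special cases}\label{sec:sp}
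\subsection{Polyhedral norms under an arbitrary majorant condition}
For $s\in[1,2]$, let $\Y_s$ be $\R^2$ with the norm $\|w\|=\max\{|w_1|,|w_2|,|w_1-w_2|/s\}$. The next result shows that Theorem~\ref{th:conv} is optimal, in the sense of cycles, for every possible value of $\mu(\Y)$.

\begin{theorem}\label{th:poly}
Let either $\Y=\Y_s$ with $s\in[1,2]$, or $\Y\in\{\ell_1^m,\ell_\infty^m\}$ with $m\ge2$ and $s=2$. Then $\mu(\Y)=s$, and for every majorant function $f$,
$$
\Phi(t)=a_f(t)+s\,\frac{e_f(t)}{ct},\qquad\rho_\Phi=\rho(s).
$$
In particular, if $\omega_1=1+\omega_2$, $\dim\X=1$ and $\rho(s)<R$, there is a cycle at distance $\rho(s)$.
\end{theorem}
\begin{proof}
In $\Y_s$, let $\psi$ and $\varphi$ be the first and second coordinate functionals, and take the unit vectors $z=(1,1)$ and $w=(1,1-s)$. Then $Qw=(s,0)$ and $\psi(w+\theta Qw)=1+\theta s$ for all $\theta\ge0$. Hence $\mu(\Y_s)\ge s$ and $\Phi(t)\ge a_f(t)+se_f(t)/(ct)$. The spaces $\ell_1^m$ and $\ell_\infty^m$ contain $\Y_2=\ell_\infty^2$ isometrically. Extending $\varphi$ and $\psi$, we get the same bounds for them with $s=2$.

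By \eqref{eq:sign}, \eqref{eq:Phi} and Theorem~\ref{th:one}, it remains to show that $\mu(\Y_s)\le s$. Let $\|w\|\le1$. The quantity $\|w-\varphi(w)z\|$ is convex in $\varphi$, so we may take $\varphi$ to be an extreme point of the dual ball. Up to symmetry there are two cases. If $\varphi(w)=w_2$, then $z=(z_1,1)$ with $1-s\le z_1\le1$, and
$$
\|Qw\|=|w_1-z_1w_2|\le\max\{|w_1-w_2|,\,|w_1+(s-1)w_2|\}\le s.
$$
If $\varphi(w)=(w_1-w_2)/s$, then $z=(z_1,z_1-s)$ with $s-1\le z_1\le1$. Both coordinates of $Qw$ equal $(1-z_1/s)w_1+(z_1/s)w_2$, so $\|Qw\|\le1$.
\end{proof}

The hexagonal plane $\Y_1$ has $\mu(\Y_1)=1$. So the last statement of Theorem~\ref{th:hilb} does need $\dim\Y\ge3$.

\subsection{The $\ell_p$ norms under a H\"older-like condition}
For $1<p<\infty$ and $p'=p/(p-1)$, let
$$
C_p:=\max_{0\le s\le1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{p'-1}+(1-s)^{p'-1}\big)^{1/p'}.
$$
Franchetti \cite{Fr} proved that the operator $g\mapsto g-\int_0^1g$ on the real space $L_p[0,1]$ has norm $C_p$. We need the following form of his result.

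\begin{lemma}\label{lem:lp}
For $m\ge2$, $\mu(\ell_p^m)=C_p$. There are $Q\in\Q$ and a unit vector $w$ with $\|Qw\|=C_p$, such that $w$ and $Qw$ are supported in the first two coordinates.
\end{lemma}
\begin{proof}
A unit vector $z$ is normed only by $\varphi=(|z_i|^{p-1}{\rm sign}\,z_i)_i$. Given $w$, let $g$ be the step function on $[0,1]$ that equals $w_i/z_i$ on an interval of length $|z_i|^p$, for each $i$ with $z_i\neq0$. Then $\int_0^1g=\varphi(w)$ and
$$
\|Qw\|^p=\Big\|g-\int_0^1g\Big\|_p^p+\sum_{z_i=0}|w_i|^p\le C_p^p\|w\|^p .
$$
For $z=(s^{1/p},(1-s)^{1/p},0,\ldots,0)$ and $w$ supported in the first two coordinates,
$$
Qw=\big((1-s)^{1/p}w_1-s^{1/p}w_2\big)\,\big((1-s)^{1/p'},-s^{1/p'},0,\ldots,0\big).
$$
Maximizing the norm of this vector over unit vectors $w$ and over $s$ gives $C_p$.
\end{proof}

Let $K>0$ and $0<\alpha\le1$. Take $R=K^{-1/\alpha}$ and $f(t)=Kt^{1+\alpha}/(1+\alpha)-t$. Then \eqref{eq:maj} is the H\"older-like condition of \cite{G},
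\begin{equation}\label{eq:hold}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le K(1-\tau^\alpha)\|x-x_*\|^\alpha .
\end{equation}

\begin{theorem}\label{th:hold}
For this majorant function,
$$
\rho(\mu)=\left[\frac{(1-q)(1+\alpha)}{K\big((1-q)(1+\alpha)+\mu\lambda\alpha\big)}\right]^{1/\alpha}.
$$
Let $\omega_1=1+\omega_2$. In each of the following cases, the methods \eqref{eq:meth} converge on $B(x_*,\min\{\kappa,\rho(\mu)\})$ for every $F$ majorized by $f$ at $x_*$, and no larger number can replace $\rho(\mu)$:
\begin{itemize}
\item[i)] $\X=\R^n$ with any norm, $\Y=\ell_1^m$ or $\ell_\infty^m$, $1\le n<m$, and $\mu=2$;
\item[ii)] $\X=\ell_1^n$, $\Y$ is any Banach space, $2\le n<\dim\Y$, and $\mu=\mu(\Y)$;
\item[iii)] $\X=\ell_p^n$, $\Y=\ell_p^m$, $1<p<\infty$, $2\le n<m$, $\vartheta=\omega_2=0$, and $\mu=C_p$.
\end{itemize}
More precisely, let $t\in(\rho(\mu),R)$. In case i there is a cycle with unique steps at distance $t$. In cases ii and iii, one iteration from distance $t$ can increase the error, and so leave $\Omega$ as in Remark~\ref{rem:best}.
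\end{theorem}
\begin{proof}
Here $\nu=R$, $a_f(t)=Kt^\alpha$ and $e_f(t)=\alpha Kt^{1+\alpha}/(1+\alpha)$, and {\bf e1} and {\bf e2} hold. The formula for $\rho(\mu)$ follows from \eqref{eq:sign}. In each case $\mu=\mu(\Y)$, so convergence follows from Theorem~\ref{th:conv}. For $t\in(\rho(\mu),R)$, both expressions in \eqref{eq:sign} are positive.

In case i, Theorem~\ref{th:poly} gives $\Phi(t)>1$, and item iii of Theorem~\ref{th:one} applies.

In case ii, choose $\eta$ with $ct<\eta<\mu|n_f(t)|$, and put $x=(t,0,\ldots,0)$ and $y=(0,\eta,0,\ldots,0)$. For $Q\in\Q$ and a unit vector $w$ with $Qw\ne0$, the operator $Uh=h_1w-h_2Qw/\|Qw\|$ has norm one. Taking $\psi$ that norms $Qw$, we get $N(x,y)\ge\|Qw\|e_f(t)+a_f(t)\eta$. Therefore
$$
N(x,y)\ge\mu e_f(t)+a_f(t)\eta>\eta=\|y\|.
$$
Take $F$ from Lemma~\ref{lem:ray}, with $x_0=x$, $M_0=\omega_1I$ and $v_0=\vartheta\hat S_0$. Then $x_1=\lambda y-qx$, and $\|x_1\|=\lambda\eta+qt>t$.

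In case iii, $c=1$. Take $Q$ and $w$ from Lemma~\ref{lem:lp}, and regard $w$ and $Qw$ also as vectors of $\X$. Let $x=tw$, $y=-tQw/C_p$ and $Uh=(h_1,h_2,0,\ldots,0)$, and let $\psi$ norm $Qw$. Then $\psi((u/t)QUx-Uy)=C_pu+t$. Hence $\Psi(t)\ge a_f(t)+C_pe_f(t)/t>1$, and Theorem~\ref{th:pair} applies.
\end{proof}

\begin{remark}
For the Gauss-Newton method and $\alpha=1$, we have $\rho(\mu)=2/((2+\mu)K)$. This is $2/(3K)$ for $p=2$, about $0.623/K$ for $p=4$ and $p=4/3$, and $1/(2K)$ for $p=1$ and $p=\infty$. When $\alpha=1$, the functions of Lemma~\ref{lem:odd} have a $K$-Lipschitz derivative on the whole ball. So Theorem~\ref{th:hilb} and case i remain true under the usual Lipschitz condition on $\beta F'$. In case iii, sharpness is proved only for the radial condition \eqref{eq:hold}.
\end{remark}

\begin{remark}
The hypothesis $n\ge2$ is needed in case iii. Let $\Y=\ell_p^m$ with $1<p<\infty$ and $p\neq2$, so that $C_p>1$ by Lemmas~\ref{lem:james} and \ref{lem:lp}. The supremum defining $\Phi(t)$ is attained. So equality on the right of \eqref{eq:Phi} would give $Q\in\Q$, $\theta>0$ and a unit vector $w$ with $\|w+\theta Qw\|=1+\theta C_p$. Strict convexity would then force $Qw=C_pw$, which is impossible for a projection. Together with Theorem~\ref{th:hilb}, this shows that the optimal radius for one unknown satisfies $\rho(C_p)<\rho_\Phi<\rho(1)$.
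\end{remark}

\section{Final remarks}\label{sec:fr}
The agreement between the Gauss-Newton and Newton radii, found in \cite{G0} and carried over to inexact methods in \cite{G}, characterizes Hilbert spaces among real residual spaces of dimension at least three. In other spaces the loss is controlled by the metric projection bound, and it is largest for the $\ell_1$ and $\ell_\infty$ norms.

Two questions are not settled here. First, our lower bounds assume $\omega_1=1+\omega_2$, and we make no optimality claim when $\omega_1<1+\omega_2$. Second, in Theorem~\ref{th:pair} and in cases ii and iii of Theorem~\ref{th:hold}, the method fails by leaving the domain. If the majorant condition holds on a much larger ball, later iterations might recover. For the Gauss-Newton method from $\ell_p^n$ to $\ell_p^m$, with $2\le n<m$, condition \eqref{eq:hold} and $\kappa=R$, our results place the optimal radius between $\rho(C_p)$ and $\rho_\Phi$. We do not know its exact value when $p\notin\{1,2,\infty\}$.

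\begin{thebibliography}{99}
\bibitem{ACG} I.~K. Argyros, Y.~J. Cho and S.~George. Extended convergence of Gauss-Newton's method and uniqueness of the solution. {\em Carpathian J. Math.}, 34:135--142, 2018.

\bibitem{AG} I.~K. Argyros and S.~George. Local convergence of inexact Gauss-Newton-like method for least square problems under weak Lipschitz condition. {\em Comm. Appl. Nonlinear Anal.}, 23(1):56--70, 2016.

\bibitem{C} L.~Cromme. Strong uniqueness. A far-reaching criterion for the convergence analysis of iterative procedures. {\em Numer. Math.}, 29:179--193, 1978.

\bibitem{D} M.~M. Day. Some characterizations of inner-product spaces. {\em Trans. Amer. Math. Soc.}, 62:320--337, 1947.

\bibitem{dFK} D.~G. de Figueiredo and L.~A. Karlovitz. On the radial projection in normed spaces. {\em Bull. Amer. Math. Soc.}, 73:364--368, 1967.

\bibitem{F} O.~P. Ferreira. Local convergence of Newton's method under majorant condition. {\em J. Comput. Appl. Math.}, 235:1515--1522, 2011.

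\bibitem{FGO1} O.~P. Ferreira, M.~L.~N. Gon\c calves and P.~R. Oliveira. Local convergence analysis of Gauss-Newton's method under majorant condition. arXiv:1003.5004, 2010.

\bibitem{FGO2} O.~P. Ferreira, M.~L.~N. Gon\c calves and P.~R. Oliveira. Local convergence analysis of inexact Gauss-Newton like methods under majorant condition. arXiv:1008.1916, 2010.

\bibitem{FGO3} O.~P. Ferreira, M.~L.~N. Gon\c calves and P.~R. Oliveira. Convergence of the Gauss-Newton method for convex composite optimization under a majorant condition. arXiv:1107.3796, 2011.

\bibitem{Fr} C.~Franchetti. The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. {\em Boll. Un. Mat. Ital. B (7)}, 4:803--821, 1990.

\bibitem{G0} M.~L.~N. Gon\c calves. Local convergence of the Gauss-Newton method for injective-overdetermined systems of equations under a majorant condition. arXiv:1201.1265, 2012.

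\bibitem{G} M.~L.~N. Gon\c calves. Local convergence of inexact Gauss-Newton like methods for injective-overdetermined systems of equations under a majorant condition. arXiv:1306.6937, 2013.

\bibitem{J} R.~C. James. Inner products in normed linear spaces. {\em Bull. Amer. Math. Soc.}, 53:559--564, 1947.

\bibitem{JO} K.~Jittorntrum and M.~R. Osborne. Strong uniqueness and second order convergence in nonlinear discrete approximation. {\em Numer. Math.}, 34:439--455, 1980.

\bibitem{LN} C.~Li and K.~F. Ng. Majorizing functions and convergence of the Gauss-Newton method for convex composite optimization. {\em SIAM J. Optim.}, 18:613--642, 2007.

\bibitem{OW69} M.~R. Osborne and G.~A. Watson. An algorithm for minimax approximation in the nonlinear case. {\em Comput. J.}, 12:63--68, 1969.

\bibitem{OW71} M.~R. Osborne and G.~A. Watson. On an algorithm for discrete nonlinear $L_1$ approximation. {\em Comput. J.}, 14:184--188, 1971.

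\bibitem{S} M.~A. Smith. On the norms of metric projections. {\em J. Approx. Theory}, 31:224--229, 1981.

\bibitem{TW} J.~F. Traub and H.~Wo\'zniakowski. Convergence and complexity of Newton iteration for operator equations. {\em J. Assoc. Comput. Mach.}, 26:250--258, 1979.

\bibitem{W} X.~Wang. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. {\em IMA J. Numer. Anal.}, 20:123--134, 2000.
\end{thebibliography}
\end{document}
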